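# SLCS$_\eta$ Is Exponentially More Succinct than SLCS$_\gamma$ on Polyhedral Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The spatial logic SLCS$_\eta$ characterises weak simplicial bisimilarity on polyhedral models. It is strictly less expressive than SLCS$_\gamma$, into which it is encoded by a translation that may double a formula at each modality. We show that an exponential blow-up is unavoidable when size is measured on the syntax tree. There are SLCS$_\eta$ formulas of size $O(n)$, over six proposition letters, all of whose SLCS$_\gamma$ equivalents have size at least $2^n$. This holds already on a single one-dimensional model with $O(n)$ cells. It also holds on the models whose polyhedron is a tree, and on the models over any fixed polyhedron of dimension at least two. The gap persists when the same finitely many Boolean connectives are added to both logics. We further show that the characteristic formulas behind the Hennessy–Milner property of SLCS$_\eta$ need, in the worst case, size exponential in the number of cells. Both bounds are tight up to the constant in the exponent.

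## 1 Introduction and Related Work

Two logics for the same models can be compared by the properties they express, and also by the length of the formulas they need for their common properties. The two comparisons may disagree: the less expressive logic can be the more *succinct* one. This is relevant when a logic is weakened on purpose, in order to obtain a coarser bisimilarity and smaller minimal models.

Polyhedral models represent continuous space by simplicial complexes whose cells are labelled with proposition letters. The logic SLCS$_\gamma$ of [2] describes them by means of a reachability modality. The formula $\gamma(\Phi_1,\Phi_2)$ asks for a path to a point satisfying $\Phi_2$ whose intermediate points satisfy $\Phi_1$. The logic is axiomatised in [4].

In [1], Bezhanishvili, Ciancia, Gabelaia, Jibladze, Latella, Massink and de Vink introduced SLCS$_\eta$, whose modality $\eta$ requires $\Phi_1$ at the starting point too. They proved that SLCS$_\eta$ is strictly weaker than SLCS$_\gamma$ and that it has the Hennessy–Milner property for weak simplicial bisimilarity. A minimisation procedure followed in [3].

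Two constructions in [1] can produce very large formulas. One is the encoding of SLCS$_\eta$ into SLCS$_\gamma$, which rewrites $\eta(\Phi_1,\Phi_2)$ as $\Phi_1\land\gamma(\Phi_1,\Phi_2)$. The other is the characteristic formula $\chi(w)$ of a cell $w$. The two modalities differ at only one point of a path, so one may hope that at least the encoding can be made polynomial.

In this paper we prove that neither construction can be made subexponential. We give a one-dimensional model with $28n+2$ cells in which two points are separated by an SLCS$_\eta$ formula of size $14n+1$, but by no SLCS$_\gamma$ formula of size less than $2^n$. An exponential gap remains when the same finitely many Boolean connectives are added to both logics (Theorem 1). With larger models, it also occurs on trees and on every fixed polyhedron of dimension at least two, such as a triangle or a cube (Theorem 3). A submodel with $14n+2$ cells has a cell all of whose characteristic formulas have size at least $2^n$ (Theorem 2). Size always refers to the syntax tree. If equal subformulas are shared, the encoding of [1] is linear.

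The closest earlier result is due to Fernández-Duque and Iliev [6]. They show that topological closure is exponentially more succinct than the more expressive limit-point operator, from which it is also defined by duplicating an argument. Their target languages have no path modality, and SLCS$_\gamma$ expresses closure without duplication, so their theorem gives no bound here. Gaps between other modal languages are proved in [8].

Berkholz, Kuske and Schwarz [5] show that bi-implication makes modal logic exponentially more succinct on reflexive models. Pfau [9] extends this to reflexive transitive models and studies the question for CTL. These works vary the Boolean connectives and keep the modality, whereas we do the opposite. We take from [5] the case distinction between connectives that are locally monotone and those that are not.

For basic modal logic, Figueira and Gorín [7] proved exponential lower bounds on formulas that separate states; see also [10]. From this line of work we borrow the idea of a chain of small layers, in which separating one layer takes two separating formulas for earlier ones. The additional difficulty is that $\gamma$ moves in both directions and over any distance, along paths constrained by other subformulas. We control it by an invariant on truth sets.

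Sect. 2 fixes notation. Sect. 3 presents the models and the short formulas, and Sect. 4 proves the lower bounds. Sect. 5 transfers the succinctness gap to trees and to fixed polyhedra. Sect. 6 concludes. Proofs omitted from the main text are in Appendix A.

## 2 Background and Notation

We write $[m;n]$ and $[m;n)$ for intervals of natural numbers. The *cells* of a finite simplicial complex $K$ are the relative interiors of its simplexes, and their union is the *polyhedron* $|K|$. A *polyhedral model* $\mathcal P=(|K|,V)$ assigns a union of cells $V(p)$ to every proposition letter $p$. A *model over* a polyhedron $P$ is one with $|K|=P$, for any triangulation $K$.

Formulas are built from letters and $\mathtt{true}$ by $\neg,\land,\lor,\eta,\gamma$. The modalities are interpreted using continuous paths $\pi:[0,1]\to|K|$.

- $\mathcal P,x\models\gamma(\Phi_1,\Phi_2)$ iff there is a path with $\pi(0)=x$, with $\Phi_2$ true at $\pi(1)$, and with $\Phi_1$ true at $\pi(r)$ for all $r\in(0,1)$.
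- $\mathcal P,x\models\eta(\Phi_1,\Phi_2)$ iff the same holds with $[0,1)$ in place of $(0,1)$.

We call $\Phi_1$ the *guard*. SLCS$_\eta$ and SLCS$_\gamma$ are the fragments that use only the indicated modality. For a finite set $\mathbb B$ of Boolean connectives, SLCS$_\eta[\mathbb B]$ and SLCS$_\gamma[\mathbb B]$ are their extensions by $\mathbb B$. A connective is *locally monotone* [5] if, in each argument, it is either non-decreasing or non-increasing. The connectives $\neg,\land,\lor$ are locally monotone, and exclusive disjunction $\oplus$ is not.

A formula *separates* two points if it holds at exactly one of them. The *size* $|\Phi|$ is the number of nodes in the syntax tree of $\Phi$. Treating $\lor$ as an abbreviation, as in [1], changes sizes by at most a constant factor.

The encoding $\mathcal E$ of [1, Def. 3] fixes letters, commutes with Boolean connectives, and sets
$$\mathcal E(\eta(\Phi_1,\Phi_2))=\mathcal E(\Phi_1)\land\gamma(\mathcal E(\Phi_1),\mathcal E(\Phi_2)).$$
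The formula $\mathcal E(\Phi)$ is equivalent to $\Phi$ [1, Lemma 2], and structural induction gives $|\mathcal E(\Phi)|\le 2^{|\Phi|}$.

Our examples are described by posets with two levels.

**Definition 1 (Two-level model).** A *two-level model* $\mathcal F$ is a finite bipartite graph together with a valuation on its vertex set $W$. The two classes of vertices are called *rooms* and *doors*. A door is *below* each room adjacent to it. For $S\subseteq W$, the set ${\downarrow}S$ consists of $S$ and all doors below rooms of $S$.

The *components* of $A\subseteq W$ are those of the subgraph induced by $A$. Given also $B\subseteq W$, a component $Q$ of $A$ is *successful* if ${\downarrow}Q$ meets $B$. Let $R(A,B)$ be the union of the successful components. Truth sets $[\![\Phi]\!]\subseteq W$ are defined by the usual clauses for letters and Boolean connectives, and by
$$[\![\eta(\Phi_1,\Phi_2)]\!]=R([\![\Phi_1]\!],[\![\Phi_2]\!]),\qquad [\![\gamma(\Phi_1,\Phi_2)]\!]={\downarrow}R([\![\Phi_1]\!],[\![\Phi_2]\!]).$$

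Realise the graph of $\mathcal F$ as a one-dimensional simplicial complex. Let $f$ send each vertex to itself and each open edge to its room. Pulling the valuation back along $f$ gives a polyhedral model $|\mathcal F|$.

**Lemma 1.** *For every formula $\Phi$ and every point $x$ of $|\mathcal F|$, we have $|\mathcal F|,x\models\Phi$ iff $f(x)\in[\![\Phi]\!]$.*

We prove the lower bounds for a more liberal notion of evaluation, which is needed only for the transfer to trees. Assume that each edge of $\mathcal F$ has been declared either *rigid* or *loose*.

**Definition 2 (Run).** A set $G$ is *admissible* for $(A,B)$ if it is a union of components of $A$, it includes all successful components, and every other component included in $G$ contains a loose edge.

A *run* of a formula assigns a subset of $W$, called its *value*, to each occurrence of a subformula. Letters, $\mathtt{true}$ and Boolean connectives are evaluated as usual. If the arguments of a modality have values $A$ and $B$, then its value is $G$ in the case of $\eta$, and ${\downarrow}G$ in the case of $\gamma$, for some $G$ admissible for $(A,B)$. The value of the run is that of the whole formula.

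In particular, the truth sets form a run.

## 3 Short SLCS$_\eta$ Formulas on Two-Level Models

This section defines two chains of identical stages. In each chain, a short formula carries a distinction between two rooms from the first stage to the last.

**Definition 3 (The models $\mathcal F_n$ and $\mathcal F_n^-$).** Let $n\ge1$. For $k\in[0;n)$, *stage* $k$ of $\mathcal F_n$ consists of five sets, called *sorts*:

- the rooms $I_k=\{u_k,v_k\}$, $C_k=\{c_k,d_k\}$ and $T_k=\{t_k\}$;
- the doors $D_k=\{a_k,e_k,b_k\}$ and $L_k=\{l_k,m_k\}$.

Stage $n$ consists of the sort $I_n=\{u_n,v_n\}$ only. The edges are listed below, where doors with index $-1$ or $n$ are to be ignored.

| Room | Loose edges to | Rigid edges to |
|---|---|---|
| $u_k$ | $a_k,\ e_k,\ a_{k-1},\ e_{k-1},\ b_{k-1}$ | $l_k$ |
| $v_k$ | $e_k,\ b_k,\ a_{k-1},\ b_{k-1}$ | $m_k$ |
| $c_k$ | | $a_k,\ m_k$ |
| $d_k$ | | $e_k,\ b_k,\ l_k$ |
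| $t_k$ | | $l_k,\ m_k$ |

The letter $\mathbf{src}$ holds only at $u_0$. The letter $\mathbf{door}$ holds at the doors, $\mathbf{side}$ on the sets $C_k$, and $\mathbf{exit}$ on the sets $T_k$. The letters $\mathbf{even}$ and $\mathbf{odd}$ hold on the sets $I_k$ with even and odd $k$, respectively. We write $\mathbf{main}_k$ for the one that holds on $I_k$.

The model $\mathcal F_n^-$ is the restriction of $\mathcal F_n$ to the sorts $I_k$ and $D_k$.

Both graphs are connected, and their rigid edges form a forest. The models $|\mathcal F_n|$ and $|\mathcal F_n^-|$ have $28n+2$ and $14n+2$ cells. Let $W_k$ be the union of the stages $k,\dots,n$, and let $D_{-1}=\emptyset$. In both models:

- **(S1)** Elements of the same sort have neighbours in the same sorts.
- **(S2)** Every edge leaving $W_k$ joins $I_k$ to $D_{k-1}$.
- **(S3)** Every loose edge lies in a set $I_k\cup D_k$ or $D_k\cup I_{k+1}$ with $k\in[0;n)$, and each of these sets is connected.

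The only door below $u_{k+1}$ and not below $v_{k+1}$ in stage $k$ is $e_k$. The following formulas therefore single out $e_k$ within $D_k$.

**Definition 4 (The formulas $\Phi_k$ and $\Theta_k$).** Let $\Phi_0=\Theta_0=\mathbf{src}$ and
$$\begin{aligned}
\alpha_k&=\eta(\mathbf{door}\lor\Phi_k,\ \mathbf{main}_k),\\
\beta_k&=\eta(\mathbf{side}\lor\mathbf{exit}\lor(\mathbf{door}\land\alpha_k),\ \mathbf{exit}),\\
\Phi_{k+1}&=\eta(\mathbf{main}_{k+1},\ \beta_k),\\
\Theta_{k+1}&=\eta\big(\mathbf{main}_{k+1},\ \eta(\eta(\mathbf{door}\lor\Theta_k,\mathbf{main}_k)\oplus\mathbf{main}_k,\ \mathbf{main}_k)\big).
\end{aligned}$$

We have $|\Phi_n|=14n+1$ and $|\Theta_n|=10n+1$.

**Lemma 2.** *For $k\in[0;n]$, the formula $\Phi_k$ has exactly one run in $\mathcal F_n$, and $[\![\Phi_k]\!]\cap W_k=\{u_k\}$. The same holds for $\Theta_k$ in $\mathcal F_n^-$.*

*Proof.* We use induction on $k$. The case $k=0$ is immediate. Note that $\Phi_k$ and $\Theta_k$ hold only at rooms satisfying $\mathbf{main}_k$.

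A component of the guard of $\alpha_k$ that has an edge contains such a room, and so is successful. Hence the run has no choice, and the value of $\alpha_k$ is ${\downarrow}[\![\Phi_k]\!]$. This set meets $W_k$ in $\{u_k,a_k,e_k,l_k\}$.

The guard of $\beta_k$ misses every $I_j$. It therefore contains no loose edge, and each of its components lies within one stage. In stage $k$ its components are $\{a_k,c_k\}$ and $\{e_k,d_k,l_k,t_k\}$, and only the second is successful. In later stages it contains no door. Thus the doors of $W_k$ that satisfy $\beta_k$ are $e_k$ and $l_k$.

The components of the guard of $\Phi_{k+1}$ are single rooms, none of which satisfies $\beta_k$. Among those in $W_{k+1}$, only $u_{k+1}$ has $e_k$ or $l_k$ below it. This proves the claim for $\Phi_{k+1}$.

In $\Theta_{k+1}$, all rooms in the guards of the two inner modalities satisfy $\mathbf{main}_k$, so again the run has no choice. The value of the innermost modality meets $W_k$ in $\{u_k,a_k,e_k\}$. Applying $\oplus$ gives a set that meets stage $k$ in $\{v_k,a_k,e_k\}$ and contains no later door. Of the doors $a_k$ and $e_k$, the second modality retains only $e_k$. The outer modality is treated as before. ∎

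*Example 1.* Replace the outer $\eta$ of $\beta_k$ by $\gamma$. The value then gains the door $b_k$, which is below $d_k$. Since $b_k$ is below both $u_{k+1}$ and $v_{k+1}$, the distinction between these rooms is lost. The encoding $\mathcal E$ removes $b_k$ by evaluating the guard a second time. The next section shows that some such repetition is necessary at every stage.

## 4 Lower Bounds on Formula Size

Unless stated otherwise, the results of this section apply to both $\mathcal F_n$ and $\mathcal F_n^-$, with $C_k=\emptyset$ in the latter. We order three sorts of each stage:
$$a_k<e_k<b_k,\qquad u_k<v_k,\qquad c_k<d_k.$$

**Definition 5 (Uniform, safe and tame sets).** A set $S\subseteq W$ *splits* a sort if it contains some but not all of its elements. It is *$k$-uniform* if it splits no sort in $W_k$. For $k<n$:

- $S$ is *$k$-safe* if it is $(k+1)$-uniform and $S\cap D_k$ is an initial or a final segment of $D_k$, possibly empty.
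- $S$ *leans left* at $k$ if it meets each of $D_k,I_k,C_k$ in an initial segment. It *leans right* at $k$ if it meets each of them in a final segment.
- $S$ is *$k$-tame* if it is $k$-safe and, in case it splits $D_k$, it leans left or right at $k$.

Every $k$-uniform set is $k$-tame. The first lemma says that distinctions can enter $W_k$ only through $I_k$.

**Lemma 3.** *Let $A,B$ be $k$-uniform and let $G$ be admissible for $(A,B)$. Suppose that $G$ does not split $I_k$, or that $A\cup B$ misses $D_{k-1}$. Then $G$ and ${\downarrow}G$ are $k$-uniform.*

*Proof.* Let $w\in G\cap W_k$ and let $w'$ have the same sort. Let $Q$ be the component of $w$ in $A\cap W_k$. By (S1), each walk from $w$ has a *copy* from $w'$, which visits the same sequence of sorts. The copy of a walk in $Q$ lies in $A$.

Suppose that $Q$ meets $I_k$ and $G$ does not split $I_k$. Then $I_k\subseteq G$, and copying a walk from $w$ to $I_k$ gives $w'\in G$.

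In all other cases, (S2) shows that $Q$ is a component of $A$ and that ${\downarrow}Q\cap B\subseteq W_k$. If $Q$ is successful, then $B$ is reached from $w$ by a walk in $Q$, possibly followed by one step down to a door of $W_k$. Its copy shows that $w'\in G$. If $Q$ is not successful, it contains a loose edge. By (S3) and uniformity, $Q$ then includes the sorts of both ends of this edge. Copying a walk from $w$ to the edge gives $w'\in Q\subseteq G$.

So $G$ is $k$-uniform. Doors of $W_k$ have all their neighbours in $W_k$, so ${\downarrow}G$ is $k$-uniform by (S1). ∎

**Lemma 4.** *If $A,B$ are $k$-safe and $G$ is admissible for $(A,B)$, then $G$ and ${\downarrow}G$ are $(k+1)$-uniform.*

*Proof.* We apply Lemma 3 with $k+1$ in place of $k$. Its hypothesis holds if $A\cup B$ misses $D_k$, or if $A$ misses $I_{k+1}$. Otherwise $I_{k+1}\subseteq A$ and, by safety, $A\cup B$ contains $a_k$ or $b_k$. This door is below both rooms of $I_{k+1}$. If it is in $A$, the two rooms lie in one component. If it is in $B$, both lie in successful components. In either case $G$ does not split $I_{k+1}$. ∎

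The main step is that a connective with only one non-uniform argument cannot single out $e_k$.

**Lemma 5.** *In a run, consider an occurrence of a connective or modality. Suppose that one argument has value $S$ and that all other arguments have $k$-uniform values.*

1. *If it is $\gamma$ or a locally monotone connective, and $S$ is $k$-tame, then its value is $k$-tame.*
2. *In $\mathcal F_n^-$, if it is $\gamma$ or any Boolean connective, and $S$ is $k$-safe, then its value is $k$-safe.*
3. *In $\mathcal F_n^-$, if it is $\eta$, and $S$ is $k$-tame, then its value is $k$-tame.*

*Proof.* **Boolean connectives.** On each sort $\sigma$ in $W_k$, the value is one of $\emptyset$, $\sigma$, $S\cap\sigma$ and $\sigma\setminus S$. Complementation exchanges initial and final segments, so safety is preserved. For a locally monotone connective, only one of the last two options is needed, and it is the same for all $\sigma$. So tameness is preserved too.

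**The modality $\gamma$.** Let $A,B$ be the values of the arguments and let ${\downarrow}G$ be the value of the occurrence. By Lemma 4, $G$ and ${\downarrow}G$ are $(k+1)$-uniform. If $D_k\subseteq{\downarrow}G$, then ${\downarrow}G$ is $k$-tame. Assume from now on that $D_k\not\subseteq{\downarrow}G$. All of $D_k$ is below $u_{k+1}$, so $G$ misses $I_{k+1}$.

Let $H=I_k\cup C_k$ and $Y=G\cap H={\downarrow}G\cap H$. Call $u_k,c_k$ *left* rooms and $v_k,d_k$ *right* rooms. The doors of $D_k$ below a left room form an initial segment containing $a_k$. Those below a right room form the final segment $\{e_k,b_k\}$. By our assumption,

$$Y\text{ consists of left rooms only, or of right rooms only.}\tag{$*$}$$

Accordingly, ${\downarrow}Y$ leans left or right at $k$.

If every door of $G\cap D_k$ has a neighbour in $G$, then ${\downarrow}G$ agrees with ${\downarrow}Y$ on $D_k\cup H$, and so is $k$-tame. Otherwise some $w\in G\cap D_k$ has no neighbour in $G$, and hence none in $A$. The component $\{w\}$ has no edge, so it is successful. Thus $w\in A\cap B$. There are two cases.

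*Case A: $A$ is $k$-uniform.* By (S1), $A$ includes $D_k$ and contains no room adjacent to $D_k$. Hence $Y=\emptyset$ and ${\downarrow}G\cap D_k=B\cap D_k$. Since $B$ is $k$-safe, ${\downarrow}G$ is $k$-tame.

*Case B: $B$ is $k$-uniform.* Then $D_k\subseteq B$, so every component of $A$ that meets $D_k\cup H$ is successful. Therefore
$$Y=A\cap H,\qquad {\downarrow}G\cap D_k=(A\cup{\downarrow}Y)\cap D_k .$$
In particular $A$ splits $D_k$, so $A=S$.

In claim 1, $A$ leans left or right at $k$. Suppose that it leans left. If $Y$ contained a right room, it would also contain the left room of the same sort, contradicting $(*)$. So ${\downarrow}Y$ leans left, and hence so does ${\downarrow}G$. If $A$ leans right, exchange left and right in this argument.

In claim 2, either $Y=\emptyset$ and ${\downarrow}G\cap D_k=A\cap D_k$, or $Y$ contains $u_k$ or $v_k$. In the latter case ${\downarrow}G\cap D_k$ is $\{a_k,e_k\}$ or $\{e_k,b_k\}$. So ${\downarrow}G$ is $k$-safe.

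Claim 3 is needed only for Theorem 2 and is proved in Appendix A.2. ∎

We can now count occurrences of $\mathbf{src}$.

**Lemma 6.** *Assume that one of the following holds:*

1. *the model is $\mathcal F_n$, and $\Psi$ uses only $\gamma$ and locally monotone connectives;*
2. *the model is $\mathcal F_n^-$, and $\Psi$ uses only $\gamma$ and arbitrary Boolean connectives;*
3. *the model is $\mathcal F_n^-$, and $\Psi$ uses $\eta$, $\gamma$ and locally monotone connectives.*

*If $\Psi$ has a run whose value splits $I_k$, then $\mathbf{src}$ occurs at least $2^k$ times in $\Psi$.*

*Proof.* We use induction on $k$. All letters other than $\mathbf{src}$ have $0$-uniform values. Since $D_{-1}=\emptyset$, Lemma 3 shows that all values in a run of a formula without $\mathbf{src}$ are $0$-uniform. This settles $k=0$.

Now fix a run of $\Psi$ whose value splits $I_{k+1}$. Call an occurrence *active* if it contains an occurrence, possibly itself, whose value splits $I_k$. Every inactive occurrence has a $k$-uniform value. This follows by structural induction from Lemma 3, since $G$ and ${\downarrow}G$ contain the same rooms.

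Suppose that no occurrence has two active arguments. The values of letters and constants are $k$-tame. By Lemma 5 and structural induction, all values are $k$-tame in cases 1 and 3, and $k$-safe in case 2. The value of $\Psi$ is then $(k+1)$-uniform, a contradiction.

So $\Psi$ has two disjoint active occurrences. By the induction hypothesis, each contains $\mathbf{src}$ at least $2^k$ times. ∎

Lemmas 2 and 6 together give the succinctness gap.

**Theorem 1.** *Let $\mathbb B$ be a finite, possibly empty, set of Boolean connectives. For every $n\ge1$ there are an* SLCS$_\eta[\mathbb B]$ *formula $\Phi_n^{\mathbb B}$ of size $O(n)$, over six letters, and two points of a one-dimensional polyhedral model with at most $28n+2$ cells, such that:*

- *$\Phi_n^{\mathbb B}$ separates the two points;*
- *every* SLCS$_\gamma[\mathbb B]$ *formula that separates them has at least $2^n$ occurrences of $\mathbf{src}$.*

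*For $\mathbb B=\emptyset$, the formula is $\Phi_n$, which has size $14n+1$ and contains no negation.*

*Proof.* The points are $u_n$ and $v_n$. If all connectives in $\mathbb B$ are locally monotone, take $\Phi_n$ and $|\mathcal F_n|$, and apply Lemmas 1, 2 and 6(1).

Otherwise some $g\in\mathbb B$ has an argument in which it is the identity for one setting of the other arguments, and negation for another. Fill each of those other arguments with a suitable one of $\mathtt{true}$, $\neg\mathtt{true}$, $\mathbf{main}_k$ and $\neg\mathbf{main}_k$. This expresses $\Psi\oplus\mathbf{main}_k$ with a single occurrence of $\Psi$. Let $\Phi_n^{\mathbb B}$ be $\Theta_n$ rewritten in this way, take $|\mathcal F_n^-|$, and apply Lemmas 1, 2 and 6(2). ∎

*Remark 1.* The factor two for each eliminated $\eta$ is attained exactly. In Definition 4, replace $\alpha_k$ by $\gamma(\Phi_k,\mathbf{main}_k)$ and $\Phi_{k+1}$ by $\mathbf{main}_{k+1}\land\gamma(\mathbf{main}_{k+1},\beta_k)$. The truth sets in $\mathcal F_n$ do not change, and the resulting formula has $n$ occurrences of $\eta$. Eliminating them by the rule of $\mathcal E$ produces exactly $2^n$ occurrences of $\mathbf{src}$. By Theorem 1, no equivalent SLCS$_\gamma$ formula has fewer.

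We turn to characteristic formulas. An SLCS$_\eta$ formula holds at a point iff it holds at the cell of that point in the cell poset model [1, Thm. 1]. Two points are weakly simplicial bisimilar iff no such formula separates them [1, Thm. 2]. A *characteristic formula* $\chi(w)$ is an SLCS$_\eta$ formula that holds exactly at the cells logically equivalent to $w$ [1, Def. 6].

Once $\oplus$ is expanded, $\Theta_n$ is an SLCS$_\eta$ formula that separates $u_n$ from $v_n$. Lemmas 1 and 6(3) therefore give the following.

**Theorem 2.** *In the model $|\mathcal F_n^-|$, which has $14n+2$ cells, the vertices $u_n$ and $v_n$ are not weakly simplicial bisimilar. Every formula built with $\neg,\land,\lor,\eta,\gamma$ that separates them has size at least $2^n$. In particular, so does every characteristic formula of the cell $\{u_n\}$.*

*Remark 2.* For a model with $N$ cells, characteristic formulas of size $2^{O(N)}$ always exist. Start with the partition of the cells by their letters. The class of each cell $w$ is defined by a formula $\psi_w$ of size $O(N)$. If the partition is not a weak $\pm$-bisimulation [1, Def. 8], the violated condition says that some formula $\eta(\psi_w\lor\psi_u,\psi_d)$ splits the class of $w$. Splitting that class raises the largest size of a defining formula from $s$ to at most $4s+4$. After fewer than $N$ steps the partition is a weak $\pm$-bisimulation. Its classes are definable, so by [1, Thm. 3] they are the classes of logical equivalence.

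## 5 Trees and Fixed Polyhedra

The graphs of Sect. 3 have many cycles. This leaves open the possibility of a better encoding on simple shapes, for instance on meshes of a square. We exclude it by passing to trees, which fit inside every polyhedron of dimension at least two.

The usual truncated unravelling does not preserve reachability formulas, because a path may run to the leaves. The following variant confines this error to components that contain a loose edge, as Definition 2 allows.

**Lemma 7.** *Let $\mathcal F$ be a connected two-level model whose rigid edges form a forest, and let $N\in\mathbb N$. There are a two-level model $\mathcal U$, whose graph is a finite tree, and a map $w\mapsto\hat w$ from $\mathcal F$ to $\mathcal U$ with the following property. Every formula $\Psi$ with at most $N$ nested modalities has a run in $\mathcal F$ whose value is $\{w\mid\Psi\text{ holds at }\hat w\text{ in }\mathcal U\}$.*

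An unlabelled background around a tree gives $\gamma$ no additional power.

**Lemma 8.** *Let $\mathcal U$ be a two-level model whose graph is a tree, and let $P$ be a polyhedron of dimension at least two. There is a model $\mathcal P$ over $P$ that contains a copy of $|\mathcal U|$, has all letters false outside this copy, and has the following property. For every* SLCS$_\gamma[\mathbb B]$ *formula $\Psi$ there is a formula $\Psi'$, obtained by replacing some subformulas by $\mathtt{true}$ or $\neg\mathtt{true}$, such that $\mathcal P,x\models\Psi$ iff $|\mathcal U|,x\models\Psi'$ for all points $x$ of the copy.*

**Theorem 3.** *Let $\mathbb B$, $n$ and $\Phi_n^{\mathbb B}$ be as in Theorem 1. Let $\mathcal C$ be either the class of polyhedral models whose polyhedron is a tree, or the class of models over a fixed polyhedron $P$ of dimension at least two. Then some model in $\mathcal C$ has two points that are separated by $\Phi_n^{\mathbb B}$, but by no* SLCS$_\gamma[\mathbb B]$ *formula of size less than $2^n$.*

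*Proof.* Apply Lemma 7, with $N=2^n+3n$, to the two-level model used in the proof of Theorem 1. By Lemma 2, $\Phi_n$ (respectively $\Theta_n$) has only one run in that model. Hence $\Phi_n^{\mathbb B}$ separates $\hat u_n$ from $\hat v_n$. An SLCS$_\gamma[\mathbb B]$ formula with at most $N$ nested modalities that separates these points has a run splitting $I_n$. By Lemma 6, it contains $\mathbf{src}$ at least $2^n$ times. With Lemma 1, this proves the claim for trees.

For $P$, take the model $\mathcal P$ of Lemma 8. Every subformula of $\Phi_n$ and $\Theta_n$ is false outside the tree, so witnessing paths stay in the tree. Thus $\Phi_n^{\mathbb B}$ still separates the two points. Suppose that a formula $\Psi$ of size less than $2^n$ separated them in $\mathcal P$. Then $\Psi'$ would separate them in $|\mathcal U|$, with at most $N$ nested modalities and fewer than $2^n$ occurrences of $\mathbf{src}$. We have just excluded this. ∎

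Since $|\mathcal E(\Phi)|\le2^{|\Phi|}$, we obtain the cost of an optimal encoding.

**Corollary 1.** *Let $\mathbb B$ be finite, and let $\mathcal C$ be the class of all polyhedral models or one of the classes in Theorem 3. For* SLCS$_\eta[\mathbb B]$ *formulas of size at most $m$, the worst-case size of a shortest* SLCS$_\gamma[\mathbb B]$ *formula equivalent on $\mathcal C$ is $2^{\Theta(m)}$.*

## 6 Conclusions

SLCS$_\eta$ was introduced because it yields smaller minimal models than SLCS$_\gamma$. We have shown that it can also yield exponentially shorter formulas (Theorem 1), even on trees and on any fixed polyhedron of dimension at least two (Theorem 3). The encoding of [1] can therefore be improved at most in the constant in the exponent. Shortest characteristic formulas have worst-case size $2^{\Theta(N)}$ on models with $N$ cells (Theorem 2 and Remark 2). A tool that translates queries, or explains why two cells are inequivalent, thus needs a representation with shared subformulas or a similar device to avoid exponential output.

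We have not determined the best constants in the exponents. We also leave open the case of a fixed one-dimensional polyhedron, such as a segment, where the branching used in our models is not available.

## A Detailed Proofs

### A.1 Proof of Lemma 1

The preimage under $f$ of a room is its open star, and that of a door is a single vertex. Hence, for $S\subseteq W$, the closure of $f^{-1}(S)$ is $f^{-1}({\downarrow}S)$. The path components of $f^{-1}(S)$ are the sets $f^{-1}(Q)$, where $Q$ is a component of $S$. Moreover, any two points of $f^{-1}({\downarrow}Q)$ are joined by a path whose intermediate points lie in $f^{-1}(Q)$.

It follows that a path from $x$ to $y$ with intermediate points in $f^{-1}(A)$ exists iff $f(x),f(y)\in{\downarrow}Q$ for some component $Q$ of $A$. In that situation, $f(x)\in A$ iff $f(x)\in Q$. These are the clauses for $\gamma$ and $\eta$, and the lemma follows by structural induction. ∎

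### A.2 Proof of Lemma 5(3)

Let $A,B$ be the values of the arguments and let $G$ be the value of the occurrence. By Lemma 4, $G$ is $(k+1)$-uniform. We may assume that $G$ splits $D_k$.

Suppose that $A$ is $k$-uniform. Then $D_k\subseteq A$. The set $A$ misses $I_k$ and $I_{k+1}$, since otherwise (S3) would put $D_k$ in a single component. So $G\cap I_k=\emptyset$ and $G\cap D_k=B\cap D_k$, and $G$ is $k$-tame.

Suppose instead that $B$ is $k$-uniform and $A$ is $k$-tame. If $D_k\subseteq B$, then $G$ agrees with $A$ on $D_k\cup I_k$ and is $k$-tame.

The remaining case is $B\cap D_k=\emptyset$. Every subset of $I_k$ is an initial or a final segment, so $A$ leans left or right at $k$ even if it does not split $D_k$. Exchanging $a_k$ with $b_k$ and $u_k$ with $v_k$ preserves the edges at $D_k$. We may therefore assume that $A$ leans left.

Let $w\in G\cap D_k$. Since $w\notin B$, it has a neighbour in $A$. We claim that $w$ is joined within $A$ to every smaller door of $D_k$. If the neighbour is in $I_{k+1}$, then $u_{k+1}\in A$ provides the connection. If it is in $I_k$, then the part of the path $a_k,u_k,e_k,v_k,b_k$ up to $w$ lies in $A$, because $A$ leans left.

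Thus $G\cap D_k$ is an initial segment containing $a_k$. If $v_k\in G$, then $u_k\in A$, and $u_k\in G$ because it is adjacent to $a_k$. So $G$ leans left. ∎

### A.3 Proof of Lemma 7

**Construction.** A *block* is a component of the graph on $W$ formed by the rigid edges. For a block $X$ and $h\in\mathbb N$, define a tree $U(X,h)$ recursively as follows.

Start with a copy of $X$, called the *top block*, whose elements have *level* $h$. For every $w\in X$, every loose edge $\{w,w'\}$ and every $h'\in\{h-1,h-2\}\cap\mathbb N$, add a new copy of $U(X',h')$, where $X'$ is the block of $w'$. Join the element $w$ of the top block to the element $w'$ in the top block of the new copy.

Let $M=|W|$, and let $\mathcal U$ be $U(X_0,(2M+2)N+M)$ for some block $X_0$. Rooms, doors and letters are inherited along the natural projection $\rho:\mathcal U\to\mathcal F$. The copies of $U(X,h)$ used in the construction are the *branches of type* $(X,h)$. Two branches of the same type are related by a canonical isomorphism, which preserves $\rho$ and levels. We use three facts.

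- **(U1)** The map $\rho$ sends edges to edges. The levels of neighbours differ by at most two, and they differ only along lifts of loose edges.
- **(U2)** A walk from $\rho(z)$ lifts to a walk from $z$. Rigid steps keep the level. Each loose step lowers it by one or by two, at our choice, as long as levels remain non-negative.
- **(U3)** At most one edge leaves a branch, and it does so from the top block. A simple path that steps to a lower level enters a branch and stays in it.

By (U2) and connectedness, each $w\in W$ has a preimage $\hat w$ of level at least $(2M+2)N$.

**Stable sets.** A subset $S$ of $\mathcal U$ is *$t$-stable with trace* $\bar S\subseteq W$ if:

- **(a)** for every $z$ of level at least $t$, we have $z\in S$ iff $\rho(z)\in\bar S$;
- **(b)** the canonical isomorphisms between branches of type $(X,h)$ preserve membership in $S$ whenever $h\ge t$.

Truth sets of letters are $0$-stable, and their traces are the truth sets in $\mathcal F$. Stability persists when $t$ grows. Boolean operations preserve it and commute with traces. It therefore suffices to prove the following claim. Given the claim, the truth sets of all subformulas of $\Psi$ are $(2M+2)N$-stable, and their traces form the required run.

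*Claim.* Let $A,B$ be $t$-stable, let $G=R(A,B)$ in $\mathcal U$, and let $t'=t+2M$. Then $G$ is $t'$-stable with a trace $\bar G$ admissible for $(\bar A,\bar B)$, and ${\downarrow}G$ is $(t'+2)$-stable with trace ${\downarrow}\bar G$.

A *witness* for $z\in A$ is a path from $z$ to $B$ that lies in $A$, except possibly for a last step down to a door. An element of $A$ is in $G$ iff it has a witness. Call an element *high* if its level is at least $t'$.

**Condition (a) for $G$.** High elements of $G$ project into $\bar A$. Let $Q$ be a component of $\bar A$.

If $Q$ is successful, each of its elements has a witness in $\mathcal F$ with at most $M$ steps. Lift it from a high preimage, using drops of one. The lift stays at levels at least $t$, so it is a witness. Hence all high elements over $Q$ are in $G$.

Suppose that $Q$ is not successful but that some high $z$ over $Q$ is in $G$. We show that $Q$ contains a loose edge and that every high $z'$ over $Q$ is in $G$.

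Take a shortest witness for $z$, which is a simple path. It reaches a level below $t$, since otherwise its projection would make $Q$ successful. Let $y$ be the element just before this first happens. The level $h$ of $y$ is $t$ or $t+1$. The part from $z$ to $y$ projects into $Q$ and changes level, so $Q$ contains a loose edge. By (U3), the part from $y$ onwards lies in the branch whose top block contains $y$.

Let $\Delta$ be the level of $z'$ minus $h$, so that $\Delta\ge2M-1$. There is a walk in $Q$ from $\rho(z')$ to $\rho(y)$ with at least one and at most $2M-1$ loose steps. By going back and forth along a loose edge, we can make the number of loose steps equal to $\Delta$ or $\Delta-1$. Lift this walk from $z'$ using drops of one, except for a single drop of two in the second case.

The lift lies in $A$ and ends at an element $y'$ of level $h$ with $\rho(y')=\rho(y)$. The branches whose top blocks contain $y$ and $y'$ have the same type. By (b) for $A$ and $B$, the canonical isomorphism turns the rest of the witness into a witness for $y'$. Hence $z'\in G$.

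Let $\bar G$ consist of the successful components of $\bar A$ and of those just considered. It is admissible, and (a) holds.

**Condition (b) for $G$.** Let $\varphi$ be a canonical isomorphism between branches of type $(X,h)$ with $h\ge t'$, and let $z\in G$ lie in its domain. Take a witness for $z$. If it stays in the branch, its image is a witness for $\varphi(z)$.

Otherwise let $y$ be the element from which it first leaves the branch. Then $y\in G$, and $y$ lies in the top block. By (a), $\varphi(y)\in G$. The element $\varphi(z)$ is joined to $\varphi(y)$ within $A$, so $\varphi(z)\in G$. The same argument applies to $\varphi^{-1}$.

**The set ${\downarrow}G$.** Let $z$ be a door of level at least $t'+2$. Its neighbours are high, and by (U1) and (U2) their projections are exactly the neighbours of $\rho(z)$. This gives (a) with trace ${\downarrow}\bar G$. For elements of the top block of a branch, (b) follows from (a). Every other element has all its neighbours in the branch, so for it (b) follows from (b) for $G$. ∎

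### A.4 Proof of Lemma 8

Let $O$ be a cell of maximal dimension in a triangulation of $P$. It is convex, open in $P$, and of dimension at least two. Draw the tree with straight edges inside $O$, and call the drawing $Z$. Subdivide $P$ so that every vertex and edge of $Z$ is a union of simplexes. Define $\mathcal P$ by copying the valuation of $|\mathcal U|$ to $Z$ and making all letters false elsewhere.

The set $\Omega=O\setminus Z$ is open in $P$. It is path connected, because a finite polygonal tree does not separate an open ball of dimension at least two. Every point of $Z$ is the end of a segment that otherwise lies in $\Omega$. So any two points of $O$ are joined by a path whose intermediate points lie in $\Omega$.

We show by structural induction that $\Psi$ has a constant truth value on $\Omega$ and that $\Psi'$ exists. Letters and Boolean connectives are immediate. Let $\Psi=\gamma(\Psi_1,\Psi_2)$.

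*Case A: $\Psi_1$ is false on $\Omega$.* Since $\Omega$ is open, every path witnessing $\Psi$ lies entirely in $P\setminus\Omega$. Thus $\Psi$ is false on $\Omega$. The set $Z$ is both open and closed in $P\setminus\Omega$, so a witnessing path that starts in $Z$ stays in $Z$. Take $\Psi'=\gamma(\Psi_1',\Psi_2')$.

*Case B: $\Psi_1$ is true on $\Omega$.* Suppose that $\Psi$ holds at some point of $O$, with witnessing path $\pi$. For small $r>0$, the point $\pi(r)$ lies in $O$ and satisfies $\Psi_1$. From any point of $O$ we can reach $\pi(r)$ through $\Omega$ and then follow $\pi$. So $\Psi$ holds throughout $O$. Hence $\Psi$ is constant on $O=Z\cup\Omega$, and we take $\Psi'$ to be $\mathtt{true}$ or $\neg\mathtt{true}$ accordingly. ∎
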